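# The Risk of Hidden Negatives: When Positive, Unlabeled and Biased Negative Data Beat Every Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

In classification from positive (P), unlabeled (U) and biased negative (bN) data, a part of the negative class, of mass $\kappa$, is never labeled. This paper asks how accurately the risk on these hidden negatives can be estimated, and whether the three sets of data can be much more useful than the best two. Let $r(m)$ be the worst-case Rademacher complexity of the loss class. For every bounded class, we estimate the hidden risk from $n$ examples of each kind with error $O(\kappa\, r(\kappa^2n))$, where the usual guarantee is $O(r(n))$. Under two mild conditions we prove matching lower bounds, with no logarithmic gap. It follows that, for a class with $r(m)\to0$, three sets beat every pair by an unbounded factor exactly when $\sqrt m\,r(m)$ is unbounded. The main tool is a new uniform approximation theorem for Rademacher processes.

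## 1. Introduction

Positive-unlabeled (PU) learning trains a binary classifier without negative examples, by rewriting the risk in terms of P and U data (du Plessis et al., 2014; Kiryo et al., 2017). Some negatives are often available too, but they cover only part of the negative class. Hsieh, Niu and Sugiyama (2019) formalized this as PUbN learning. They split the risk into a P term, a bN term and a term for the remaining negatives. We call these the *hidden negatives*, and their term the *hidden risk*.

Two simple strategies use only a pair of data sets. One can discard the bN data and run PU learning. One can also ignore the hidden negatives, at the price of a bias proportional to their mass $\kappa$. Hsieh et al. combined all three sets through estimated example weights and observed better accuracy. However, their error bound adds up the Rademacher complexities of all three samples and an error for the weights. It therefore gives no better rate than PU learning, however small $\kappa$ is.

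In this paper, we ask what the U data reveal about the hidden negatives. A U set of size $n$ contains about $\kappa n$ of them. We show that it is worth about $\kappa^2n$ labeled ones: the optimal error for the hidden risk is of order $\kappa\,r(\kappa^2n)$.

If $r(m)\asymp m^{-1/2}$, this is of order $\min\{\kappa,n^{-1/2}\}$, which the two simple strategies already achieve. For more flexible models it can be far smaller than what either achieves. For Lipschitz classifiers in high dimension, the third set of data can nearly square the error.

The paper makes three contributions:

1. We prove that, on any finite sample, a function class can be rounded with *uniform* error $O(r(m))$ to a class whose complexity decays at the parametric rate beyond sample size $m$.
2. We derive a risk estimator from this rounding and prove matching minimax lower bounds. The constants do not depend on the model.
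3. We characterize the models for which three sets of data beat every pair by an unbounded factor.

**Relation with Weakly Supervised Learning.** Niu et al. (2016) and Sakai et al. (2017) compare and combine P, U and *unbiased* negative data through Rademacher bounds. Coudray et al. (2022) and Mansouri and Ben-David (2025) prove lower bounds for PU learning with VC classes. An unseen mixture component also appears in open set label shift (Garg et al., 2022).

An effective sample size of the form $\kappa^2n$ is familiar from label noise (Angluin and Laird, 1988). For general classes, however, unbiased corrections rescale the complexity rather than the sample size (Natarajan et al., 2013). Here they give $r(n)$. We always have $\kappa r(\kappa^2n)\le2r(n)$, and we know of no earlier bound of the former order for general classes.

**Relation with Empirical Process Theory.** Bednorz and Latała (2014) decompose the index set of a Rademacher process into an $\ell_1$-small part and a Gaussian part. Two recent works are closer to ours. Alon et al. (2026) align $\ell_2$ covers to obtain uniform convergence with error $\gamma+O(\sqrt{\mathrm{fat}_\gamma/n})$. Zou (2026) chains real-valued approximations of partial concepts.

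We need two further properties. The approximation must hold at every sample point, since the hidden negatives can be anywhere. Its complexity must also scale with $r(m)$ rather than with the range of the class. Our proof uses a covering theorem of Alon et al. and the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), in a block form similar to that of Austin (2020).

## 2. Problem Setting

### 2.1 PUbN Classification

Let $y\in\{\pm1\}$ be the label. A latent variable $s$ equals $-1$ on the hidden negatives and $+1$ otherwise. Write $P$, $B$ and $Q$ for the laws of $x$ given $y=+1$, given $(y,s)=(-1,+1)$, and given $s=-1$.

As in Hsieh et al. (2019), their masses $\pi>0$, $\rho>0$ and $\kappa=1-\pi-\rho\ge0$ are known. The three laws are arbitrary, and the marginal is
$$U=\pi P+\rho B+\kappa Q .$$
We observe independent i.i.d. samples of sizes $n_{\rm P},n_{\rm bN},n_{\rm U}\ge0$ from $P,B,U$. Let $n$ be the smallest of these sizes and $n_{\rm med}$ the middle one.

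Writing $\nu f=\int f\,d\nu$, the risk of $g$ under a margin loss $\ell$ is
$$R(g)=\pi P\ell(g)+\rho B\ell(-g)+\kappa Q\ell(-g).$$
The last term is the hidden risk, denoted $\bar R^-_{s=-1}(g)$ by Hsieh et al.

### 2.2 Complexity and Minimax Error

Let $\mathcal G$ be a model on which the loss is uniformly bounded. For measurability we take $\mathcal G$ countable; separable models reduce to this case. Only risk differences matter, so we fix $g_0\in\mathcal G$ and put
$$f_g^\pm=\ell(\pm g)-\ell(\pm g_0),\qquad \mathcal F=\{f_g^+,f_g^-:g\in\mathcal G\},\qquad \|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f| .$$
We use the same norm notation for any real function $\nu$ on $\mathcal F$. With independent uniform signs $\varepsilon_i$, define
$$r(m)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varepsilon_if(x_i)\Big| .\tag{1}$$
Points may repeat. For real $t\ge0$, set $r(t)=r(\max\{1,\lceil t\rceil\})$. We exclude the trivial case $r(1)=0$.

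The minimax estimation error is
$$\mathcal E(n_{\rm P},n_{\rm bN},n_{\rm U})=\inf_{\hat g}\sup_{P,B,Q}\Big(\mathbb ER(\hat g)-\inf_{g\in\mathcal G}R(g)\Big),$$
where $\hat g$ ranges over randomized learners with values in $\mathcal G$.

The following conditions are used only for lower bounds.

* **(A1)** All $g\in\mathcal G$ agree at some point $x_0$.
* **(A2)** $\ell(z)+\ell(-z)$ is constant.

Linear models and ReLU networks without bias terms satisfy (A1) at the origin. Some such condition is necessary, because $\pi$ alone determines the risk of a constant classifier. The zero-one and sigmoid losses satisfy (A2).

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3. Method

We first state the approximation theorem, then construct the estimator and bound its error. All proofs are in the Appendix.

### 3.1 Risk Estimator

Let $L=(\pi P+\rho B)/(1-\kappa)$ be the law of $x$ given $s=+1$, and set
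$$\Delta=U-L=\kappa(Q-L).$$
Since $\kappa Q=\Delta+\kappa L$, the main task is to estimate $\Delta$.

Pair each U example with a draw from $L$. In all but about $\kappa n$ pairs, the two members have the same law and their loss difference is symmetric noise. If we perturb the loss differences without looking at which member is which, only the other $\kappa n$ pairs contribute bias. We can thus afford a coarse perturbation that removes much of the noise.

For a bounded set $T\subset\mathbb R^n$, let $r_m(T)$ be the quantity (1) for $T$, viewed as a class of functions on $\{1,\dots,n\}$. Let
$$W(T)=\mathbb E\sup_{t\in T}|\langle\varepsilon,t\rangle| .$$

**Theorem 1.** *For all $m,n\ge1$ and every nonempty bounded $T\subset\mathbb R^n$, there is a map $\Phi:T\to\mathbb R^n$ such that*
$$\sup_{t\in T}\|\Phi(t)-t\|_\infty\le C\,r_m(T),\qquad \frac1nW(\Phi(T))\le C\sqrt{\frac mn}\;r_m(T).$$

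The rounding creates a bias of order $\kappa r(m)$ and leaves noise of order $\sqrt{m/n}\,r(m)$. Whatever the model, these balance at $m=\kappa^2n$.

### 3.2 Implementation

Let $\hat P,\hat B,\hat U$ be the empirical laws, with an arbitrary point mass used for an empty sample. Put $\hat L=(\pi\hat P+\rho\hat B)/(1-\kappa)$. We start from the identity
$$R(g)-R(g_0)=\pi P(f_g^+-f_g^-)+Uf_g^- .\tag{2}$$

**Algorithm 1 (PUbN classification by rounding).**

*Step 1: estimate $\Delta$.* If $\kappa^2n<1$, set $\hat\Delta=0$. Otherwise let $m=\lceil\kappa^2n\rceil$ and proceed as follows.

1. For $i\le n$, let $X_i$ be the $i$th U example. Independently for each $i$, let $X_i'$ be the $i$th P example with probability $\pi/(1-\kappa)$, and the $i$th bN example otherwise.
2. Draw independent uniform signs $\xi_i$. Form the vectors $t_f=\big(\xi_i(f(X_i)-f(X_i'))\big)_{i\le n}$ and the set $T=\{t_f:f\in\mathcal F\}$.
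3. Choose $\Phi$ by Theorem 1, using only $T$, and set $\hat\Delta f=\frac1n\langle\xi,\Phi(t_f)\rangle$.

*Step 2: minimize.* Estimate (2) according to which set is smallest, breaking ties arbitrarily.

| Smallest set | Replace $\pi P$ by | Replace $U$ by |
|---|---|---|
| bN | $\pi\hat P$ | $\hat U$ |
| U | $\pi\hat P$ | $\hat L+\hat\Delta$ |
| P | $(1-\kappa)(\hat U-\hat\Delta)-\rho\hat B$ | $\hat U$ |

Return $\hat g\in\mathcal G$ that minimizes the estimate to within $r(n_{\rm med})$.

To choose $\Phi$ measurably, first round $T$ to the lattice $r(m)\mathbb Z^n$. This changes only constants and leaves countably many possible finite sets. For a finite set, $\Phi$ solves a linear program, which can be exponentially large. We make no claim of computational efficiency for general models.

### 3.3 Estimation Error Bounds

**Theorem 2.** *For every model with bounded loss and all $P,B,Q$, Algorithm 1 satisfies*
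$$\mathbb E\|\hat\Delta+\kappa\hat L-\kappa Q\|_{\mathcal F}\le C\kappa\,r(\kappa^2n)$$
*and*
$$\mathbb ER(\hat g)-\inf_{\mathcal G}R\le C\Big[r(n_{\rm med})+\kappa\,r\big(\kappa^2\min\{n_{\rm P},n_{\rm U}\}\big)\Big].$$

The term $r(n_{\rm med})$ is the ordinary sampling error of the two larger sets. The improvement lies in the second term, which is the only place where the smallest set enters. No estimate of $p(s=+1\mid x)$ is needed.

**Theorem 3.** *There is $c_\pi>0$, depending only on $\pi$, with the following properties.*

*(a) Under (A1), every estimator $\hat\nu$ satisfies*
$$\sup_{P,B,Q}\mathbb E\|\hat\nu-\kappa Q\|_{\mathcal F}\ge c_\pi\,\kappa\,r(\kappa^2n_{\rm U}),$$
*even if it is given $P$ and $B$.*

*(b) Under (A1) and (A2),*
$$\mathcal E(n_{\rm P},n_{\rm bN},n_{\rm U})\ge c_\pi\Big[r(n_{\rm med})+\kappa\,r\big(\kappa^2\min\{n_{\rm P},n_{\rm U}\}\big)\Big].$$

These bounds hold for each individual model satisfying the conditions. Part (a) matches Theorem 2 whenever $n_{\rm U}=n$, for instance with equal sample sizes. Part (b) matches it for all sample sizes.

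### 3.4 PU Learning Revisited

Assume (A1) and (A2). Set one sample size to zero and use $\kappa r(\kappa^2k)\le2r(k)$, which follows from Lemma 1(b) below. Up to factors depending only on $\pi$, we obtain
$$\begin{aligned}
\mathcal E(n_{\rm P},0,n_{\rm U})&\asymp r(\min\{n_{\rm P},n_{\rm U}\}),\\
\mathcal E(n_{\rm P},n_{\rm bN},0)&\asymp r(\min\{n_{\rm P},n_{\rm bN}\})+\kappa r(1),\\
\mathcal E(0,n_{\rm bN},n_{\rm U})&\asymp r(\min\{n_{\rm bN},n_{\rm U}\})+\kappa r(1).
\end{aligned}\tag{3}$$
Let $\mathcal E_2$ be the least of these three minimax errors.

**Corollary 4.** *Fix $\pi$ and a model that satisfies (A1), (A2) and $r(m)\to0$. The ratio $\mathcal E_2/\mathcal E$ is unbounded over $\rho$ and the sample sizes if and only if $\sup_m\sqrt m\,r(m)=\infty$.*

## 4. Illustration of How bN Data Help

### 4.1 VC Classes

Consider the zero-one loss and a class of VC dimension $d$ that satisfies (A1). Then $r(m)\asymp\min\{1,\sqrt{d/m}\}$, so
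$$\kappa r(\kappa^2n)\asymp\min\{\kappa,\sqrt{d/n}\}.$$
Ignoring the hidden negatives and ignoring the bN data give these two values. An analysis restricted to VC classes therefore cannot detect the gain.

### 4.2 Lipschitz Classifiers

Take the sigmoid loss and the 1-Lipschitz functions on $[0,1]^d$ with $g(0)=0$, where $d\ge3$. It is classical that $r(m)\asymp m^{-1/d}$ (Dudley, 1969; von Luxburg and Bousquet, 2004). Constants here depend on $d$ and $\pi$.

Suppose positives are scarce, with $n_{\rm P}=n$ and $n_{\rm bN},n_{\rm U}\ge n^2$. For $\kappa\ge n^{-1/2}$, the minimax errors have the following orders.

| Data used | Minimax error | At $\kappa=n^{-1/d}$ |
|---|---|---|
| P and U | $n^{-1/d}$ | $n^{-1/d}$ |
| P and bN | $n^{-1/d}+\kappa$ | $n^{-1/d}$ |
| bN and U | $n_{\rm med}^{-1/d}+\kappa$ | $n^{-1/d}$ |
| All three | $n_{\rm med}^{-1/d}+\kappa^{1-2/d}n^{-1/d}$ | $n^{-(2/d)(1-1/d)}$ |

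In the last column, the third set multiplies the exponent by $2-2/d$. The bound of Hsieh et al. (2019, Theorem 2) is no better than $n^{-1/d}$ in the worst case here, even with exact weights.

## 5. Conclusion

We determined the optimal error for the hidden risk and the resulting minimax rate of PUbN classification. Using all three sets can improve on the rate of the best pair precisely when the model is too flexible to be learned at the parametric rate.

These are worst-case results up to constants. They do not address constant-factor gains, such as those observed when $n_{\rm P}=n_{\rm bN}$. The classification lower bound also leaves room for faster rates with curved losses or with predictors outside $\mathcal G$.

## Appendix A. Proofs

We use symmetrization, contraction, and the Khintchine, Sudakov–Fernique and bounded differences inequalities in their standard forms (Ledoux and Talagrand, 1991; Boucheron et al., 2013). Shannon entropy $\mathrm{Ent}$ and mutual information $I$ are in nats.

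A random sign with mean $a$ has entropy at most $\ln2-a^2/2$. By subadditivity, any random $\xi\in\{\pm1\}^n$ and any $Z$ therefore satisfy
$$\mathbb E\big\|\mathbb E[\xi\mid Z]\big\|_2^2\le2\big(n\ln2-\mathrm{Ent}(\xi\mid Z)\big),\tag{4}$$
as in Impagliazzo et al. (2014).

We also use the following result. A class in $\{-1,+1,\star\}^n$ shatters a set of coordinates if it realizes every $\pm1$ pattern there.

**Covering theorem** (Alon et al., 2026, Theorem 2.4). *Let $\mathcal H\subset\{-1,+1,\star\}^n$ have VC dimension $d$, and let $0<\phi\le1/2$. There is a set of at most $\exp(Cd\ln^2(1/\phi))$ sign vectors such that each $h\in\mathcal H$ agrees with one of them on all but at most $\phi n$ of the coordinates where $h\ne\star$.*

### A.1 Proof of Theorem 1

Lemmas 2 and 3 construct an approximation that is accurate on most coordinates. Lemmas 4 and 5 repair the remaining ones. Let $\mu$ be the uniform law on $\{1,\dots,n\}$, and abbreviate $r_k=r_k(T)$. The first lemma applies equally to $\mathcal F$.

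**Lemma 1.**

*(a) The sequence $r_k$ is nonincreasing, and $Nr_N\le(N+m)r_m$ for all $N,m\ge1$.*

*(b) If $k\le m$, then $r_k\le2\sqrt{m/k}\,r_m$.*

*(c) If $a\in\mathbb R^m$ is independent of $\varepsilon$ and $\mathbb E\|a\|_2^2\le\alpha^2m$, then for all coordinates $x_1,\dots,x_m$,*
$$\mathbb E\sup_t\Big|\sum_j\varepsilon_ja_jt_{x_j}\Big|\le5\alpha mr_m .$$

*Proof.* An average of $k+1$ terms is the average of its leave-one-out averages, which gives monotonicity. Adding independent signed terms cannot decrease an expected supremum. Splitting $N$ terms into blocks of length at most $m$ completes (a).

For fixed coefficients $a_j$, repeat $x_j$ exactly $\lceil a_j^2\rceil$ times. The sum of the corresponding signs is symmetric. By Khintchine's inequality, its mean absolute value is at least $|a_j|/\sqrt2$. Jensen's inequality and contraction give
$$\mathbb E\sup_t\Big|\sum_j\varepsilon_ja_jt_{x_j}\Big|\le\sqrt2\,Nr_N,\qquad N=\sum_j\lceil a_j^2\rceil .$$
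For (b), use $k$ coefficients equal to $\sqrt{\lfloor m/k\rfloor}\ge\sqrt{m/(2k)}$. Then $N\le m$ and $Nr_N\le mr_m$. For (c), apply the display to $a/\alpha$, and use (a) and $\mathbb EN\le2m$. ∎

Write $r=r_m$. If $r=0$, then (b) gives $T=\{0\}$. Otherwise we may replace $T$ by a finite subset that is an $r$-net in the sup norm. From now on $T$ is finite and $r>0$.

**Lemma 2.** *For $1\le k\le m$, there is a partition of $T$ into at most $e^{Ck}$ cells such that any $t,t'$ in the same cell satisfy*
$$\mu(|t-t'|>y)\le\big(Cr\sqrt{m/k}\,/y\big)^5\qquad\text{for all }y>0 .$$

*Proof.* Put $q=3/2$ and $v_i=3q^ir\sqrt{m/k}$. Let $i_*$ be the least $i\ge0$ with $q^{2i}\ge k$. By Lemma 1(b), $\|t\|_\infty\le r_1\le v_{i_*}$. We assign to each $t$ a sequence of centers $c_{i_*}=0,c_{i_*-1},\dots,c_0$.

Given a center $c=c_{i+1}$, associate with $t$ the partial sign vector that equals $\operatorname{sign}(t-c)$ where $|t-c|\ge v_i$, and $\star$ elsewhere. If these vectors shatter $d$ coordinates, then $r_d\ge v_i$, because $\mathbb E\sum_j\varepsilon_jc_{x_j}=0$ (cf. Srebro et al., 2010). Lemma 1(b) rules this out for $d=\lceil kq^{-2i}\rceil$. The VC dimension is thus at most $kq^{-2i}$.

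Apply the covering theorem with $\phi_i=q^{-5i}/2$. Let $\omega$ be the sign vector assigned to $t$, and set $c_i=c+v_i\omega$. Wherever $|t-c|\le2v_{i+1}=3v_i$, we have $|t-c_i|\le2v_i$, except on at most $\phi_in$ coordinates. Hence
$$\mu(|t-c_i|>2v_i)\le\sum_{j\ge i}\phi_j\le q^{-5i}.$$

Partition $T$ according to the whole sequence of centers. The logarithm of the number of cells is at most $C\sum_ikq^{-2i}(i+1)^2\le Ck$. Within a cell, $\mu(|t-t'|>4v_i)\le2q^{-5i}$ for all $i\ge0$, trivially so when $i\ge i_*$. This gives the tail bound. ∎

**Lemma 3.** *There is a map $u:T\to T$ such that $W(u(T))\le Cr\sqrt{mn}$ and*
$$\mu(|t-u(t)|>y)\le(Cr/y)^5\qquad\text{for all }t\in T,\ y>0 .$$

*Proof.* Let $J=\lfloor\log_2m\rfloor$. For $0\le j\le J$, let $\mathcal P_j$ be the partition of Lemma 2 with $k=2^j$. Let $u$ select one representative from each cell of $\mathcal P_J$. The tail bound follows. It remains to bound $W(T_0)$ for $T_0=u(T)$.

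Set $b_j=Cr\sqrt{m/2^j}$ and $\tau_j=b_j^{5/4}r^{-1/4}$. Draw $x_1,\dots,x_m$ independently from $\mu$, with empirical law $\mu_m$. Define $\delta_j\ge0$ by
$$\delta_j^2=\max_{h\in T-T}(\mu-\mu_m)\min\{h^2,\tau_j^2\}+b_j^5/\tau_j^3 .$$
The truncated square is $2\tau_j$-Lipschitz. By symmetrization and contraction, the maximum has expectation at most $C\tau_jr$. Therefore
$$\mathbb E\delta_j\le Cr(m/2^j)^{5/16}.$$

Take distinct $t,t'\in T_0$, and let $j$ be the first index at which their cells differ. Either they share a cell of $\mathcal P_{j-1}$, or $j=0$ and $\|t-t'\|_\infty\le4r\sqrt m$. In both cases $h=t-t'$ satisfies $\mu(|h|>y)\le(b_j/y)^5$, provided the constant in $b_j$ is large enough. Integrating this tail above $\tau_j$ gives
$$\mu h^2\le\mu_mh^2+\delta_j^2 .\tag{5}$$

Condition on the sample. With independent standard Gaussians, define
$$G_t=\frac1{\sqrt n}\sum_{i=1}^n\gamma_it_i,\qquad G'_t=\frac1{\sqrt m}\sum_{i=1}^m\gamma_i't_{x_i}+\sum_{j=0}^J\delta_j\gamma''_{j,\mathcal P_j(t)},$$
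where $\mathcal P_j(t)$ is the cell containing $t$. By (5), the increments of $G'$ dominate those of $G$ on $T_0$. Apply Sudakov–Fernique and Lemma 1(c), then average over the sample:
$$\mathbb E\max_{T_0}G_t\le5r\sqrt m+C\sum_{j=0}^J2^{j/2}r(m/2^j)^{5/16}\le Cr\sqrt m .$$
Each $G_t$ has standard deviation at most $r_1\le2r\sqrt m$, so the same order of bound holds for $\mathbb E\max_{T_0}|G_t|$. Rademacher averages are at most a constant times Gaussian averages, which concludes the proof. ∎

For the next two lemmas, $H\subset[-1,1]^n$ is finite, $\alpha>0$, and $\mu h^2\le\alpha^2$ for all $h\in H$. Write $\|a\|_H=\max_{h\in H}|\langle a,h\rangle|$.

**Lemma 4.** *Suppose $r_m(H)\le1/160$. Let $\xi\in\{\pm1\}^n$ have law at most $e^K$ times the uniform law, and let $w>0$. Let $\nu$ be a finitely valued random vector with*
$$\nu=\mathbb E[\xi\mid\nu]/w,\qquad\|\nu\|_1\le1 .\tag{6}$$
*Then $\mathbb E\|\nu\|_H\le1/16+C\alpha\Gamma$, where $\Gamma=1+n(m+K)/w^2$.*

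*Proof.* We repeatedly replace $\nu$ by a conditional expectation, until its Euclidean norm is small. Tracking $\|\nu\|_H$ directly could lose $r_m(H)$ at every step. We track the norm of an empirical average instead, which makes the losses summable.

*Notation.* Let $D_\nu$ put mass $|\nu_i|$ on $\operatorname{sign}(\nu_i)e_i$, where $e_i$ is the $i$th basis vector, and its remaining mass on $0$. Its mean is $\nu$. For a law $D$ on $\{0,\pm e_1,\dots,\pm e_n\}$, put
$$V_N(D)=\mathbb E_{z\sim D^{\otimes N}}\Big\|\frac1N\sum_{i=1}^Nz_i\Big\|_H,\qquad V_N(\nu)=V_N(D_\nu).$$
Convexity and symmetrization give
$$\|\nu\|_H\le V_{2N}(\nu)\le V_N(\nu),\qquad V_m(\nu)\le\|\nu\|_H+2r_m(H).\tag{7}$$

Let $D_*$ have mass $1/2$ at $0$ and $1/(4n)$ at each other point. For $z\sim D_\nu$, Jensen's inequality gives
$$I(z;\nu)\le\mathbb E\,\mathrm{KL}(D_\nu\|D_*)\le\ln\big(2+4n\,\mathbb E\|\nu\|_2^2\big).\tag{8}$$

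Set $\delta=1/64$ and $\beta=C_1\sqrt\Gamma$, for a large absolute constant $C_1$. Say that $\nu$ has *level* $j$ if it satisfies (6) and $I(z;\nu)\le\beta2^j$. The given vector has some finite level $J\ge0$.

*One step.* Let $\nu$ have level $j\ge0$. Put $N=2^jm$ and $M=\lceil2\beta8^j/\delta^2\rceil$. Given $(\xi,\nu)$, draw $z_1,z_2,\dots$ independently from $D_\nu$.

The numbers $\eta_k=\mathrm{Ent}(z_{k+1}\mid z_1,\dots,z_k)$ are nonincreasing and lie between $\mathrm{Ent}(z_1\mid\nu)$ and $\mathrm{Ent}(z_1)$. Some $k\in\{0,N,\dots,(M-1)N\}$ therefore satisfies
$$\eta_k-\eta_{k+N}\le\beta2^j/M\le\delta^24^{-j}/2 .$$
Define
$$Z=(z_1,\dots,z_k),\qquad\bar D=\mathbb E[D_\nu\mid Z],\qquad\nu'=\mathbb E[\nu\mid Z]=\mathbb E[\xi\mid Z]/w .$$
The vector $\nu'$ again satisfies (6).

*The level decreases.* By data processing and conditional independence,
$$I(\xi;Z)\le I(\nu;Z)\le k\beta2^j\le3\beta^232^jm/\delta^2 .$$
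Since $\mathrm{Ent}(\xi)\ge n\ln2-K$, inequality (4) yields
$$n\,\mathbb E\|\nu'\|_2^2\le2\Gamma\big(1+I(\xi;Z)/m\big)\le8\Gamma\beta^232^j/\delta^2 .\tag{9}$$
If $C_1$ is large enough, then $\ln(34\Gamma\beta^2/\delta^2)+j\ln32\le\beta2^{j-1}$ for all $j\ge0$ and $\Gamma\ge1$. By (8), $\nu'$ has level $j-1$.

*The loss is small.* Given $Z$, each of $z_{k+1},\dots,z_{k+N}$ has law $\bar D$. The expected KL divergence of their joint conditional law from $\bar D^{\otimes N}$ is thus
$$N\eta_k-\sum_{i=0}^{N-1}\eta_{k+i}\le N\delta^24^{-j}/2 .$$
The function $\|N^{-1}\sum_iz_i\|_H$ has bounded differences $2/N$. Under a product law it is subgaussian with variance factor $1/N$. By the variational formula for KL divergence, a change of law raises its mean by at most $\sqrt{2\,\mathrm{KL}/N}$. Consequently,
$$\mathbb EV_N(\nu)\le\mathbb EV_N(\bar D)+\delta2^{-j}.$$

Next let $b=2\sum_i\min\{\bar D(e_i),\bar D(-e_i)\}$. Since $b=1-\bar D(0)-\|\nu'\|_1$, we have
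$$\mathbb Eb=\mathbb E\|\nu\|_1-\mathbb E\|\nu'\|_1 .$$
A sample from $\bar D$ can be generated from a sample from $D_{\nu'}$ by replacing some zeros with basis vectors that carry independent uniform signs. The expected number of replacements is $Nb$. Lemma 1(a) gives
$$V_N(\bar D)\le V_N(\nu')+r_m(H)(b+m/N).$$
Combining these estimates,
$$\mathbb EV_{2^jm}(\nu)\le\mathbb EV_{2^jm}(\nu')+\delta2^{-j}+r_m(H)\big(\mathbb E\|\nu\|_1-\mathbb E\|\nu'\|_1+2^{-j}\big).\tag{10}$$

*Summation.* Perform the step for $j=J,\dots,0$, and call the final vector $\nu^*$. Chain (10) using (7). The $\ell_1$ terms telescope to at most $1$, so
$$\mathbb E\|\nu\|_H\le\mathbb E\|\nu^*\|_H+2\delta+5r_m(H)\le\mathbb E\|\nu^*\|_H+1/16 .$$
By Cauchy–Schwarz and (9) with $j=0$, we have $\mathbb E\|\nu^*\|_H\le\alpha(n\,\mathbb E\|\nu^*\|_2^2)^{1/2}\le C\alpha\Gamma$. ∎

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, if $r_m(H)\le c_0$ and $\alpha\le c_0$, then some map $\Psi:H\to\mathbb R^n$ satisfies*
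$$\max_{h\in H}\|\Psi(h)-h\|_\infty\le1/4,\qquad W(\Psi(H))\le C\sqrt{\alpha mn}.$$

*Proof.* The quantity $W(\Psi(H))$ is the maximum of $\mathbb E\langle\omega\varepsilon,\Psi(h)\rangle$ over randomized choices of $(h,\omega)\in H\times\{\pm1\}$ given $\varepsilon$. This expression is bilinear in $\Psi$ and the choice rule, and the admissible maps $\Psi$ form a box. By the minimax theorem, the least possible value of $W(\Psi(H))$ equals the maximum over choice rules of
$$\mathbb E\big[\langle a,h\rangle-\tfrac14\|a\|_1\big],\qquad\text{where }\xi=\omega\varepsilon,\quad a=\mathbb E[\xi\mid h].\tag{11}$$
Here $a=\mathbb E[\xi\mid a]$, and the law of $\xi$ is at most twice the uniform law.

Let $w_j=2^j\sqrt{\alpha mn}$. The event $\|a\|_1\le w_0$ contributes at most $w_0$ to (11). For $j\ge1$, let $A_j=\{w_{j-1}<\|a\|_1\le w_j\}$ have probability $p_j$.

If $p_j>0$, apply Lemma 4 conditionally on $A_j$, with $\nu=a/w_j$ and $K=\ln(2/p_j)$. Since $p_j(m+K)\le2m$, for small enough $c_0$ we obtain
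$$\mathbb E[\|a\|_H;A_j]\le p_jw_j\Big(\frac1{16}+C\alpha\Big)+\frac{2C\alpha mn}{w_j}\le\frac14\mathbb E[\|a\|_1;A_j]+2C\,2^{-j}w_0 .$$
Summing over $j$ bounds (11) by $Cw_0$. ∎

*Completing the proof of Theorem 1.* Take $u$ from Lemma 3 and write $h_t=t-u(t)$. Let $v=\Lambda r$, where $\Lambda$ is a large absolute constant. Let $[\cdot]$ denote coordinatewise clipping to $[0,1]$. For $j\ge1$, define the layers
$$h_t^{j,\pm}=[\pm h_t/v-j],\qquad H_{j,\pm}=\{h_t^{j,\pm}:t\in T\}.$$
Contraction gives $r_m(H_{j,\pm})\le4/\Lambda$. Lemma 3 gives $\mu\big((h_t^{j,\pm})^2\big)\le(C/(\Lambda j))^5$. For large $\Lambda$, Lemma 5 therefore applies with $\alpha=c_0j^{-5/2}$ and yields maps $\Psi_{j,\pm}$. Define
$$\chi_t^{j,\pm}=\big[2\Psi_{j,\pm}(h_t^{j,\pm})-\tfrac12\big],\qquad\Phi(t)=u(t)+v\sum_{j\ge1}\big(\chi_t^{j,+}-\chi_t^{j,-}\big).$$

Wherever a layer equals $0$ or $1$, the corresponding $\chi$ equals it exactly. At each coordinate, at most one layer lies strictly between $0$ and $1$. Moreover, $v\sum_j(h_t^{j,+}-h_t^{j,-})$ is within $v$ of $h_t$. Hence $\|\Phi(t)-t\|_\infty\le2v$.

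The map $y\mapsto[2y-\frac12]$ is 2-Lipschitz and vanishes at $0$. By contraction,
$$W(\Phi(T))\le Cr\sqrt{mn}+Cv\sqrt{mn}\sum_{j\ge1}j^{-5/4}\le Cr\sqrt{mn}.\qquad∎$$

### A.2 Proof of Theorem 2

We first show that
$$\mathbb E\|\hat\Delta-\Delta\|_{\mathcal F}\le C\kappa r(\kappa^2n).\tag{12}$$
If $\kappa^2n<1$, this follows from $\|\Delta\|_{\mathcal F}\le2\kappa r(1)$. Otherwise $m\le2\kappa^2n$, and $r_m(T)\le2r(m)$.

Generate $X_i$ from $Q$ with probability $\kappa$ and from $L$ otherwise. Let $S$ be the set of indices drawn from $Q$. Each $X_i'$ is an independent draw from $L$. We have
$$n(\hat\Delta-\Delta)f=\sum_{i\notin S}\xi_i\Phi(t_f)_i+\sum_{i\in S}\xi_i\big(\Phi(t_f)-t_f\big)_i+\Big(\sum_{i\in S}\big(f(X_i)-f(X_i')\big)-n\Delta f\Big).$$
We bound the expected supremum of the absolute value of each term.

For the first term, swap $X_i$ and $X_i'$ whenever $\xi_i=-1$. The resulting pairs determine every $t_f$ and the map $\Phi$. For $i\notin S$ the original pair is exchangeable. Given $S$ and the resulting pairs, the signs $(\xi_i)_{i\notin S}$ are therefore independent and uniform. This term contributes at most $\mathbb EW(\Phi(T))\le C\sqrt{mn}\,r(m)$.

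The second term contributes at most $C\,\mathbb E|S|\,r(m)=C\kappa n\,r(m)$.

The third term is a centered sum of $n$ i.i.d. terms, since $\mathbb E\,\mathbf 1_{i\in S}(f(X_i)-f(X_i'))=\Delta f$. Symmetrization and Lemma 1(a) bound its contribution by $4(\kappa n+m)r(m)$.

All three bounds are at most $C\kappa n\,r(m)$, which proves (12).

By symmetrization, an empirical law based on $k\ge0$ examples has expected $\|\cdot\|_{\mathcal F}$ error at most $2r(k)$. Thus $\kappa\,\mathbb E\|\hat L-L\|_{\mathcal F}\le2\kappa r(n)\le2\kappa r(\kappa^2n)$, and the first assertion follows.

For the second assertion, note that $U=L+\Delta$ and $\pi P=(1-\kappa)(U-\Delta)-\rho B$. Apart from $\hat\Delta$, Step 2 uses only the empirical laws of the two larger sets. It uses $\hat\Delta$ only when $n=\min\{n_{\rm P},n_{\rm U}\}$. By the triangle inequality, the expected uniform error in (2) is at most
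$$C\big[r(n_{\rm med})+\kappa r(\kappa^2\min\{n_{\rm P},n_{\rm U}\})\big].$$
The excess risk of $\hat g$ is at most twice the uniform error plus $r(n_{\rm med})$. ∎

### A.3 Proof of Theorem 3

*The construction.* Fix $m$, and choose $x_1,\dots,x_m$ at which the expectation in (1) is at least $r(m)/2$. We work on the index set $\{0,\pm1,\dots,\pm m\}$. A positive index $i$ represents $x_i$, and every other index represents $x_0$. Revealing indices to the learner can only help it. By (A1), each $f\in\mathcal F$ vanishes at $x_0$.

Let $M$ be the uniform law on the nonzero indices, and let $\delta_i$ now denote a point mass. For $a\in\mathbb R^m$, put
$$\zeta_a=\frac1m\sum_{i=1}^ma_i(\delta_i-\delta_{-i}),\qquad\text{so that}\qquad\zeta_af=\frac1m\sum_ia_if(x_i).$$
Draw $\theta$ uniformly from $\{\pm1\}^m$ and set
$$\begin{aligned}
\pi P&=\pi\big((1-\pi)M+\pi\delta_0\big)+\lambda_P\zeta_\theta,\\
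\rho B&=\rho\big(\pi M+(1-\pi)\delta_0\big)+\lambda_B\zeta_\theta,\\
\kappa Q&=\kappa\big(\pi M+(1-\pi)\delta_0\big)+\lambda_Q\zeta_\theta .
\end{aligned}$$
Since $|\zeta_\theta|=2M$, these define probability laws whenever
$$2|\lambda_P|\le\pi(1-\pi),\qquad2|\lambda_B|\le\pi\rho,\qquad2|\lambda_Q|\le\pi\kappa .$$
Compare each observed law with its unperturbed version and use $\mathrm{KL}\le\chi^2$. This gives
$$I(\theta;\text{data})\le C_\pi\Big[n_{\rm P}\lambda_P^2+n_{\rm bN}\frac{\lambda_B^2}{\rho^2}+n_{\rm U}(\lambda_P+\lambda_B+\lambda_Q)^2\Big].\tag{13}$$

Suppose the right side is at most $m/3200$, and let $a=\mathbb E[\theta\mid\text{data}]$. By (4), $\mathbb E\|a\|_2^2\le m/1600$. Exchanging the indices $i$ and $-i$ corresponds to flipping $\theta_i$, so the law of $a$ is invariant under coordinate sign changes. Lemma 1(c) and the choice of the points give
$$\mathbb E\|\zeta_a\|_{\mathcal F}\le r(m)/8,\qquad\mathbb E\|\zeta_\theta\|_{\mathcal F}\ge r(m)/2 .\tag{14}$$

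Below, $c>0$ depends only on $\pi$. It is small enough that the laws are valid and the right side of (13) is at most $m/3200$.

*Part (a).* Take $(\lambda_P,\lambda_B,\lambda_Q)=(0,0,c\kappa)$ and $m=\max\{1,\lceil\kappa^2n_{\rm U}\rceil\}$. The laws $P$ and $B$ do not depend on $\theta$, so revealing them gives no information. By Jensen's inequality,
$$\mathbb E\big\|\hat\nu-\mathbb E[\kappa Q\mid\text{data}]\big\|_{\mathcal F}\le\mathbb E\|\hat\nu-\kappa Q\|_{\mathcal F}.$$
The triangle inequality and (14) then give
$$2\,\mathbb E\|\hat\nu-\kappa Q\|_{\mathcal F}\ge c\kappa\,\mathbb E\|\zeta_\theta-\zeta_a\|_{\mathcal F}\ge\tfrac38c\kappa\,r(m).$$

*Part (b).* By (A2), $f_g^+=-f_g^-$. The contributions of $M$ to the risk cancel, leaving
$$R(g)-R(g_0)=\lambda\,\zeta_\theta f_g^-,\qquad\lambda=\lambda_B+\lambda_Q-\lambda_P .$$
Since $f_{g_0}^-=0$ and $\theta$ is symmetric,
$$\mathbb E\sup_g(-\zeta_\theta f_g^-)\ge\tfrac12\mathbb E\|\zeta_\theta\|_{\mathcal F}\ge r(m)/4 .$$
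Every learner has $\mathbb E\zeta_\theta f_{\hat g}^-=\mathbb E\zeta_af_{\hat g}^-\ge-r(m)/8$. Thus $\mathcal E\ge\lambda r(m)/8$ whenever $\lambda\ge0$ and (14) holds.

We use the following choices, rounding $m$ up to a positive integer.

| $(\lambda_P,\lambda_B,\lambda_Q)$ | Samples that depend on $\theta$ | $m$ |
|---|---|---|
| $(0,0,c\kappa)$ | U | $\kappa^2n_{\rm U}$ |
| $(-c\kappa,0,c\kappa)$ | P | $\kappa^2n_{\rm P}$ |
| $(-c,0,0)$ | P, U | $\max\{n_{\rm P},n_{\rm U}\}$ |
| $(0,c,0)$ | bN, U | $\max\{n_{\rm bN},n_{\rm U}\}$ |
| $(-c,c,0)$ | P, bN | $\max\{n_{\rm P},n_{\rm bN}\}$ |

The first two rows give
$$\mathcal E\ge(c/8)\,\kappa\,r(\kappa^2\min\{n_{\rm P},n_{\rm U}\}).$$
If $\kappa\ge(1-\pi)/2$, this is already at least a constant times $r(n_{\rm med})$. Otherwise $\rho>(1-\pi)/2$, and the last three rows are admissible with $c$ depending only on $\pi$. One of them has $m=\max\{1,n_{\rm med}\}$, which gives $\mathcal E\ge(c/8)\,r(n_{\rm med})$. Averaging the two lower bounds proves (b). ∎

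### A.4 Proof of Corollary 4

Constants in this proof may depend on $\pi$ and on the model.

Suppose $\sqrt m\,r(m)$ is bounded. Lemma 1(b) gives $r(m)\ge r(1)/(2\sqrt m)$, so $r(m)\asymp m^{-1/2}$. It follows that
$$\kappa r(\kappa^2n)\asymp\min\{\kappa r(1),r(n)\}.$$
If the bN set is smallest, the first line of (3) already matches $\mathcal E$. Otherwise (3) and Theorem 3 give
$$\mathcal E_2\lesssim\min\{r(n),\,r(n_{\rm med})+\kappa r(1)\}\le r(n_{\rm med})+\min\{r(n),\kappa r(1)\}\lesssim\mathcal E .$$

Conversely, suppose $\mathcal E_2/\mathcal E$ is bounded. Take $n_{\rm U}=n$ and let $n_{\rm P},n_{\rm bN}\to\infty$. By (3), Theorem 2 and $r(m)\to0$, there is a constant $K$ such that
$$\min\{r(n),\kappa r(1)\}\le K\kappa\,r(\kappa^2n)$$
for all $n\ge1$ and $0<\kappa<1-\pi$.

Choose $m_0$ with $Kr(m_0)<r(1)$. For large $n$, set $\kappa=\sqrt{m_0/n}$. The right side is then smaller than $\kappa r(1)$, so
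$$r(n)\le K\sqrt{m_0/n}\;r(m_0).$$
Hence $\sqrt n\,r(n)$ is bounded. ∎
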